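\documentclass[a4paper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{mytheorem}{Proposition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\blacksquare$}\medskip}

\begin{document}

\title{The Price of Immunity to Partial Votes:\\
Later-No-Harm, Later-No-Help and Random Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single transferable vote makes a promise to voters. Whether they stop
ranking after a candidate or carry on, the chance that this candidate wins
stays the same. This promise consists of the properties later-no-harm and
later-no-help. We determine what it costs when rules may use lotteries and
the number $m$ of candidates is unbounded. For every rule with both
properties and every number $n$ of voters, there are elections in which the
expected number of voters who prefer one fixed candidate to the winner is
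at least $n-1-o(1)$. As a result, the best metric distortion of such a rule
is exactly $3-2/n$, which is that of random dictatorship. Unrestricted rules
achieve less than $2.14$. We assume neither anonymity, neutrality nor
efficient computation. We also prove a tight bound for committees, and
bound from below the incentive to shorten or lengthen a vote under any rule
that beats $3-2/n$ with enough candidates. Finally, we give a rule with both
properties whose winner is weakly preferred to any given candidate by an
$m^{-o(1)}$ fraction of the voters in expectation.
\end{abstract}

\section{INTRODUCTION}

When an election permits partial votes, each voter must decide where to
stop. Under many rules this is a strategic decision. Narodytska and Walsh
\cite{nw} showed that partial votes give manipulators new opportunities
under Copeland's method and under a version of the Borda count. They also
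showed that, under single transferable vote (STV), a coalition that can
elect a candidate with partial votes can do so with complete ones. Their
proof uses the fact that STV never reads a vote beyond the winner. They
asked which other rules are unaffected by partial voting, and whether such
resistance is a reason to favour STV.

Their conclusion about STV holds for any rule that completes partial votes
in a fixed way. The fact used in their proof is much more demanding.
Woodall \cite{woodall94,woodall97} expressed it as two properties. Adding
later preferences to a vote should not lower the chance of a candidate
already ranked ({\em later-no-harm}), and should not raise it either
({\em later-no-help}). We call a rule {\em immune} if it has both. Woodall
showed that these properties conflict with Condorcet consistency
\cite{woodall97}. This leaves open how far an immune rule must fall short,
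especially if it may draw lots.

We consider two standard measures. The first is how many voters like the
winner at least as much as a given rival. A maximal lottery guarantees half
of the voters in expectation \cite{fishburn}. The second is metric
distortion \cite{abeps}. Random dictatorship, which is immune, has
distortion at most $3-2/n$ with $n$ voters \cite{ap}. For several years it
was open whether any rule improves on 3 by a constant. Charikar,
Ramakrishnan, Wang and Wu obtained $2.753$ \cite{crww}, and Shah has since
obtained less than $2.14$ \cite{shah} (see also \cite{cai}).

We show that, with an unbounded number of candidates, none of this
improvement is available to an immune rule. For every $n$, the best that
an immune rule can guarantee against a rival is the support of a single
voter, and the best distortion is exactly $3-2/n$. Random dictatorship
attains both bounds. More precisely, with $m\geq 16$ candidates, every
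immune rule has distortion at least
\[
3-\frac{2}{n}-8\sqrt{\log_2 m}\cdot 2^{-\sqrt{\log_2 m}}.
\]
The same construction shows that, given enough candidates, a deterministic
immune rule for choosing $k<n$ winners can leave $n-k$ voters preferring one
outsider to every winner. Our bounds are witnessed by complete votes. They
are therefore not caused by the information that partial votes omit.

The closest earlier results give a lower bound of 3 in the limit for
truthful mechanisms \cite{ffg}, and for rules that see only a fixed number
of top preferences \cite{gax}. An immune rule need not be truthful, and it
can use preferences at any depth. Indeed, we will see an immune rule that
always finds the best candidate in the usual bad example for random
dictatorship. Immunity also resembles impartiality in peer selection, where
an agent's report cannot affect whether that agent wins \cite{hm}. We
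borrow the idea of a default winner from that work when we construct immune
rules.

\section{BACKGROUND}

There are $n$ voters and $m$ candidates, which we number $1,\ldots,m$. A
{\em vote} is a non-empty sequence of distinct candidates. It is
{\em complete} if it contains every candidate, and {\em partial} otherwise.
A {\em profile} has one vote for each voter, and is complete if all its
votes are. A {\em rule} gives, for each profile $P$, the probability
$p_w(P)$ that candidate $w$ is the single winner. This includes
deterministic rules and rules that break ties at random.

In a complete profile, let $s(w,x)$ be the number of voters who rank $w$ at
or above $x$. Thus $s(x,x)=n$. For given $n$ and $m$, we measure a rule in
two ways.
\begin{description}
\item[Guarantee:] The {\em support} for the rule against $x$ at $P$ is
$\frac1n\sum_w p_w(P)\,s(w,x)$. The {\em guarantee} of the rule is its least
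support over all complete profiles $P$ and all candidates $x$.
\item[Distortion:] A pseudometric $d$ on the voters and candidates is
{\em consistent} with a complete profile if $d(v,a)\leq d(v,b)$ whenever
voter $v$ ranks $a$ above $b$. Let ${\rm cost}(w)=\sum_v d(v,w)$. The
{\em distortion} of the rule is the least $D$ such that
$\sum_w p_w(P)\,{\rm cost}(w)\leq D\cdot{\rm cost}(x)$ for all complete $P$,
all consistent $d$ and all $x$.
\end{description}
When we say that the number of candidates is {\em unbounded}, we take the
worst case over $m$ as well.

{\em Random dictatorship} elects the first choice of a uniformly random
voter. This voter supports the winner against anyone, so the guarantee is
at least $1/n$. The bound on its distortion \cite{ap} is also short. If $w$
is the first choice of voter $u$, then $d(u,w)\leq d(u,x)$, and
$d(v,w)\leq d(v,x)+2d(u,x)$ for every other voter $v$. Hence
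${\rm cost}(w)\leq{\rm cost}(x)+2(n-1)d(u,x)$. Averaging over $u$ gives
$3-2/n$.

\section{PARTIAL VOTES}

Suppose one voter appends candidates to a vote that already ranks $w$. A
rule satisfies {\em later-no-harm} if this never decreases $p_w$, and
{\em later-no-help} if it never increases $p_w$. It is {\em immune} if it
satisfies both. Immunity protects only the candidates that a voter keeps on
the ballot. Truncation may still change the chances of those that are
dropped, so immunity does not exclude every manipulation by truncation in
the sense of \cite{fb}.

We say that two complete profiles {\em agree down to $w$} if each voter's
two votes are identical from first place down to and including $w$. We use
immunity only through the following condition on complete profiles:
\begin{equation}\label{e:prefix}
p_w(P)=p_w(Q)\quad\mbox{whenever $P$ and $Q$ agree down to $w$.}
\end{equation}

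\begin{mytheorem}\label{p:prefix}
Every immune rule satisfies (\ref{e:prefix}). So does every rule that
satisfies later-no-harm and treats partial votes by completing them
uniformly at random. Conversely, a rule on complete votes that satisfies
(\ref{e:prefix}) becomes immune if we complete each partial vote by
appending the unranked candidates in increasing order.
\end{mytheorem}
\myproof
For the first claim, we pass from $P$ to $Q$ by truncating each vote just
after $w$ and then extending it. No step changes $p_w$.

For the second, fix complete votes for all but one voter, and let this
voter stop at $w$. The resulting value of $p_w$ is the average of its values
over all completions. By later-no-harm, none of these values is below the
average. They are therefore all equal. We apply this to one voter at a time.

For the converse, extending a vote that ranks $w$ changes its completion
only below $w$.
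\myqed

Our bounds thus also apply to rules that merely satisfy later-no-harm,
provided they complete partial votes at random. Some such proviso is
needed. Any rule on complete votes can be made to satisfy later-no-harm by
electing, whenever some vote is partial, the first candidate omitted by the
first such voter.

Many rules are immune. They include STV, plurality with an instant runoff,
and every rule that looks only at first choices. Every rule that is
strategyproof in the sense of Gibbard satisfies (\ref{e:prefix}), since
reordering the candidates within or below a top segment of a vote cannot
change the total probability of that segment \cite{gibbard}.

There are also less familiar examples. The usual bad case for random
dictatorship gives each voter a different first choice, and puts $x$ second
in every vote. Consider the following variation on the ``majority with
default'' mechanism of \cite{hm}. Let $a$ be the first choice of a random
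voter. If some votes do not begin with $a$, and all of these have the same
second choice, we elect that second choice. Otherwise we elect $a$. This
rule satisfies (\ref{e:prefix}), yet it elects $x$ with certainty in the bad
case. We therefore need a different family of elections.

\section{A HIERARCHY OF SLATES}

We start with an example. Suppose one voter ranks $z_1>\cdots>z_J$ and
another ranks $z_J>\cdots>z_1$. Some $z_i$ wins with probability at most
$1/J$. Now let both voters stop after $z_i$. Under an immune rule, $z_i$
still wins with probability at most $1/J$, although it is now the only
candidate that both voters rank.

We can do the same with two halves of a large electorate. The rule may then
elect a candidate ranked by one whole half. To prevent this, we treat all
the candidates of that half as one block, and hide the block in the same
way between two quarters of the electorate. We continue down a binary tree.
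With four voters, the result has the form
\[
\begin{array}{ll}
S_1>S_{12}>x>\cdots\qquad & S_3>S_{34}>x>\cdots\\
S_2>S_{12}>x>\cdots       & S_4>S_{34}>x>\cdots
\end{array}
\]
where the {\em slates} $S$ are disjoint sequences of candidates.

Changing one branch of this tree is visible to the candidates in other
branches, and may change their chances. We therefore cannot hide the slates
one after another. Instead we choose their lengths at random, so that every
slate is hidden under the same distribution. For later use, we allow the
probabilities to sum to less than 1 and condition (\ref{e:prefix}) to hold
only approximately. An immune rule has $K=1$ and $\delta=0$.

\begin{mytheorem}\label{p:main}
Let $n\geq1$, $L\geq1$, $J\geq2$ and $m\geq(2J)^L$ be integers, and let
$K\geq1$ and $\delta\geq0$. Suppose each complete profile $P$ is given
weights $p_w(P)\geq0$ with $\sum_w p_w(P)\leq1$, and that
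\begin{equation}\label{e:approx}
p_w(P)\leq K\,p_w(Q)+\delta\quad\mbox{whenever $P$ and $Q$ agree down to $w$.}
\end{equation}
Then there are a complete profile $P$ and a candidate $x$ with
\[
\sum_w p_w(P)\,s(w,x)\ \leq\
\left\lceil\frac{n}{2^L}\right\rceil+nL\left(\frac KJ+\delta J^{L-1}\right).
\]
If $n$ is even, we can also require that no candidate is preferred to $x$ by
more than half of the voters.
\end{mytheorem}
\myproof
We construct a random profile and bound the sum in expectation.

\textbf{Groups.} The set of all voters is a {\em group} of depth 0. Every
group $G$ of depth $t<L$ with at least two voters is {\em split} into two
groups $G'$ and $G''$ of depth $t+1$, whose sizes differ by at most one. We
fix these splits once and for all. At most $2^L-1$ groups are split. A group
that is not split has at most $\lceil n/2^L\rceil$ voters.

\textbf{Slates.} Each group $G$ has a slate $S_G$, which is a possibly empty
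sequence of candidates. The slate of depth 0 has length 1, and we call its
member $x$. For each split group $G$ we draw an index $i_G$ independently
and uniformly from $\{1,\ldots,J\}$. If $G$ has depth $t$, we set
\[
|S_{G'}|=(i_G-1)J^t,\qquad |S_{G''}|=(J-i_G)J^t.
\]
Note that these lengths do not depend on $|S_G|$, and that every slate of
depth $t$ has length at most $J^t$. Each split creates two slates of total
length at most $J^L$. There are thus at most $1+(2^L-1)J^L\leq m$ places in
all the slates. We fill them with distinct candidates chosen uniformly at
random.

\textbf{Votes.} Each voter lists the slates of the groups to which that
voter belongs, from the deepest group to the shallowest. This list ends with
$x$. All other candidates follow in increasing order. This defines $P$. We
have $s(w,x)=|G|$ if $w$ is in $S_G$, and $s(w,x)=0$ if $w$ is in no slate.
If $n$ is even, every $w\neq x$ therefore has $s(w,x)\leq n/2$.

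\textbf{Hiding a slate.} We claim that every split group $G$ satisfies
\begin{equation}\label{e:slate}
\mathbb{E}\sum_{w\in S_G}p_w(P)\ \leq\ \frac KJ+\delta J^{L-1}.
\end{equation}
Let $t\leq L-1$ be the depth of $G$. We condition on all indices other than
$i_G$, and on the contents of all slates other than $S_G$, $S_{G'}$ and
$S_{G''}$. This fixes the length $\ell\leq J^t$ of $S_G$. It fixes the whole
vote of each voter outside $G$. For each voter $v$ in $G$, it also fixes the
initial part $B_v$ of the vote that consists of slates of depth greater than
$t+1$.

Let $U$ be the set of candidates outside the slates that we have fixed. Then
\[
|U|\ \geq\ m-1-(2^L-2)J^L\ \geq\ J^L\ \geq\ J^{t+1}.
\]
The lengths of the fixed slates do not depend on $i_G$. Hence $i_G$ is still
uniform and, given $i_G$, the three remaining slates are filled uniformly
with distinct members of $U$. We can generate this conditional distribution
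as follows. Draw $J$ disjoint sequences $Z_1,\ldots,Z_J$, each of $J^t$
distinct candidates, uniformly from $U$. Independently draw $i=i_G$. Set
\[
S_{G'}=Z_1\cdots Z_{i-1},\qquad S_{G''}=Z_J Z_{J-1}\cdots Z_{i+1},
\]
and let $S_G$ be the first $\ell$ members of $Z_i$.

We now define a second complete profile $Q$. Voters outside $G$ vote as in
$P$. The votes of the others begin
\[
\begin{array}{ll}
B_v\,Z_1Z_2\cdots Z_J & \mbox{for $v\in G'$,}\\
B_v\,Z_JZ_{J-1}\cdots Z_1\quad & \mbox{for $v\in G''$,}
\end{array}
\]
and continue with the remaining candidates in increasing order. Each $Z_j$
keeps its internal order in all these votes. The profile $Q$ does not depend
on $i$. Moreover, $P$ and $Q$ agree down to every $w$ in $S_G$. By
(\ref{e:approx}),
\[
\sum_{w\in S_G}p_w(P)\ \leq\ K\sum_{w\in Z_i}p_w(Q)+\delta J^t.
\]
The $Z_j$ are disjoint and the weights at $Q$ sum to at most 1. For fixed
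$Z_1,\ldots,Z_J$, the sum on the right therefore averages at most $1/J$ over
$i$. This proves (\ref{e:slate}).

\textbf{Adding up.} The slates of groups that are not split contribute at
most $\lceil n/2^L\rceil$ to $\sum_w p_w(P)\,s(w,x)$, since their total
weight is at most 1. By (\ref{e:slate}), the slate of a split group $G$
contributes at most $|G|(K/J+\delta J^{L-1})$ in expectation. Groups of equal
depth are disjoint, so the sizes of the split groups sum to at most $nL$.
The required bound thus holds in expectation, and hence for some $P$ and
$x$.
\myqed

\section{SINGLE WINNER RULES}

\subsection{Support against a rival}

Our first application shows that the guarantee of any immune rule falls to
that of random dictatorship as the number of candidates grows. We write
\[
\varepsilon_m=4\sqrt{\log_2 m}\cdot 2^{-\sqrt{\log_2 m}}.
\]

\begin{mytheorem}\label{p:support}
Every immune rule has guarantee at most $1/n+\varepsilon_m$ for all $n\geq1$
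and $m\geq16$. It also has guarantee at most $1/n+L/J$ whenever $n\geq2$,
$L=\lceil\log_2 n\rceil$, $J\geq2$ is an integer and $m\geq(2J)^L$. With an
unbounded number of candidates, the best guarantee of an immune rule is
therefore exactly $1/n$.
\end{mytheorem}
\myproof
By Proposition~\ref{p:prefix}, we can apply Proposition~\ref{p:main} with
$K=1$ and $\delta=0$. This gives the second bound directly, as
$\lceil n/2^L\rceil=1$.

For the first bound, let $\lambda=\sqrt{\log_2m}\geq2$,
$L=\lfloor\lambda\rfloor-1$ and $J=2^L$. Then $(2J)^L=2^{L(L+1)}\leq m$. The
guarantee is at most
\[
\frac1n+\frac{1}{2^L}+\frac{L}{2^L}\ \leq\ \frac1n+4\lambda2^{-\lambda}.
\]
Finally, $\varepsilon_m$ tends to 0, and random dictatorship is immune with
guarantee at least $1/n$.
\myqed

This is a strong form of the conflict with Condorcet consistency. When $n$
is even, the rival $x$ loses no pairwise contest. Nevertheless, in
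expectation, at least $n-1-n\varepsilon_m$ voters strictly prefer $x$ to the
winner.

\subsection{Metric distortion}

We now come to our main result.

\begin{mytheorem}\label{p:distortion}
Every immune rule has distortion at least $3-2/n-2\varepsilon_m$ for all
$n\geq1$ and $m\geq16$. For every $n$, the best distortion of an immune rule
with an unbounded number of candidates is exactly $3-2/n$, and random
dictatorship attains it.
\end{mytheorem}
\myproof
We use a standard metric (see, for example, \cite{cr}). Take a complete
profile and a candidate $x$. Let $d(v,w)=1$ if voter $v$ ranks $w$ at or
above $x$, and $d(v,w)=3$ otherwise. Put any two distinct voters, and any
two distinct candidates, at distance 2. The triangle inequality could fail
only for sides $1$, $1$ and $3$, but every triangle has a side of length 2.
Hence $d$ is a metric, and it is consistent with the profile.

We have ${\rm cost}(w)=3n-2s(w,x)$, and in particular ${\rm cost}(x)=n$.
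Every rule, immune or not, thus satisfies
\begin{equation}\label{e:link}
\mbox{distortion}\ \geq\ 3-2\cdot\mbox{guarantee}.
\end{equation}
The lower bounds follow from Proposition~\ref{p:support}. Random
dictatorship gives the upper bound.
\myqed

Equal distances are not essential here. For a small $\eta>0$, add
$\eta(m+r)$ to the distance from each voter to that voter's $r$th choice,
and $\eta m$ to every other non-zero distance. The additions all lie between
$\eta m$ and $2\eta m$, so the result is again a metric. It induces the votes
strictly.

Immunity already has a cost with few voters. For example, take $n=4$, $L=2$
and $J=12$ in Proposition~\ref{p:support}. With 4 voters and 576 candidates,
every immune rule has distortion at least $13/6$. This is worse than the
bound that the rule of \cite{shah} achieves in all elections.

\section{COMMITTEE RULES}

STV is often used to fill several seats. A {\em committee rule} chooses a
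possibly random set of at most $k$ candidates. We call it immune if
appending candidates to a vote never changes the probability that a
candidate already ranked is chosen. This is the setting in which Woodall
stated the two properties for STV \cite{woodall94}.

Without immunity, a small committee can withstand every rival. There is
always a committee of size $k$ such that only $O(n/k)$ voters prefer any one
candidate to all its members \cite{jmw}. Six members suffice to keep this
number from being a majority \cite{six}. No fixed number of members suffices
for an immune rule.

\begin{mytheorem}\label{p:committee}
Let $1\leq k<n$, $L=\lceil\log_2n\rceil$, and $m\geq(2J)^L$ for an integer
$J\geq2$. For every immune committee rule, there are a complete profile and
a candidate $x$ such that, in expectation, at least $n-k-knL/J$ voters
strictly prefer $x$ to every chosen candidate. If the rule is deterministic
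and $J>knL$, at least $n-k$ voters do so. Some immune rule never leaves more
than $n-k$ such voters.
\end{mytheorem}
\myproof
Let $p_w(P)$ be the probability that $w$ is chosen, divided by $k$. These
weights sum to at most 1. They satisfy (\ref{e:prefix}) by the first argument
in Proposition~\ref{p:prefix}. Proposition~\ref{p:main} gives a profile and a
candidate $x$ for which the chosen set $W$ satisfies
\[
\mathbb{E}\sum_{w\in W}s(w,x)\ \leq\ k+knL/J.
\]
The sum counts, at least once, each voter who ranks some member of $W$ at or
above $x$. This proves the first claim. The second follows since the number
of voters is an integer. For the third, we choose the first choices of $k$
fixed voters.
\myqed

Table~\ref{t:summary} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Best rule & Best immune rule\\
\hline\hline
Guarantee & at least $1/2$ \cite{fishburn} & $1/n$\\
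Metric distortion & below $2.14$ \cite{shah} & $3-2/n$\\
Voters preferring one rival to all $k$ winners & $O(n/k)$ \cite{jmw} & $n-k$\\
\hline
\end{tabular}
\caption{Worst case with $n$ voters and an unbounded number of candidates.
Rules may use lotteries, and $k<n$.}
\label{t:summary}
\end{table}

\section{APPROXIMATE IMMUNITY}

We might hope to beat random dictatorship with a rule that violates immunity
only slightly. Proposition~\ref{p:main} limits this as well. By a
{\em move for $w$}, we mean that one voter truncates or extends a vote, and
ranks $w$ both before and after the change.

\begin{mytheorem}\label{p:gain}
Let $n\geq2$, $L=\lceil\log_2n\rceil$ and $0<\epsilon\leq1$. Let
$J\geq4L/\epsilon$ be an integer and let $m\geq(2J)^L$. Suppose a rule has
distortion at most $3-2/n-\epsilon$ with $n$ voters and $m$ candidates. Then,
however it counts partial votes:
\begin{enumerate}
\item some move for some $w$ increases $p_w$ by at least
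$\epsilon/(8nLJ^{L-1})$;
\item some move for some $w$ raises $p_w$ to more than
$(\epsilon J/(4L))^{1/(2n)}$ times its previous value.
\end{enumerate}
\end{mytheorem}
\myproof
Two complete profiles that agree down to $w$ are linked by at most $2n$
moves for $w$.

Let $\gamma$ be the largest increase in any $p_w$ caused by a move for $w$.
Then (\ref{e:approx}) holds with $K=1$ and $\delta=2n\gamma$.
Proposition~\ref{p:main} and (\ref{e:link}) give
$\epsilon\leq2L/J+4nL\gamma J^{L-1}$. Since $2L/J\leq\epsilon/2$, the first
claim follows.

If the second claim fails, then (\ref{e:approx}) holds with
$K=\epsilon J/(4L)\geq1$ and $\delta=0$. The distortion is then at least
$3-2/n-\epsilon/2$, which is a contradiction.
\myqed

Fix $n$ and $\epsilon$. Taking $J$ as small as possible gives an additive
gain that does not shrink as $m$ grows. Taking $J$ as large as possible gives
a multiplicative gain that grows like a positive power of $m$.

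\section{THE NUMBER OF CANDIDATES}

By Proposition~\ref{p:support}, $2^{O(\log^2(1/\epsilon))}$ candidates push
the guarantee of every immune rule below $\epsilon$, provided
$n\geq2/\epsilon$. Far fewer are needed for rules that see only first
choices. Suppose each candidate is first in $n/m$ votes. Some $x$ then wins
with probability at most $1/m$. If all other voters put $x$ second, the
support against $x$ is at most $2/m$.

General immune rules do much better than this. The next result shows that
the number of candidates in Proposition~\ref{p:support} cannot be made
polynomial in $1/\epsilon$. We do not claim that the rule in the proof can be
computed efficiently.

\begin{mytheorem}\label{p:upper}
There is an immune rule whose guarantee is at least $m^{-O(1/\log\log m)}$,
uniformly in $n$.
\end{mytheorem}
\myproof
We may suppose $m\geq3$. Let $L=\lceil\frac12\log_2\log_2m\rceil$ and
$H=1+\frac12+\cdots+\frac1m$. Let $\theta_j=4\cdot8^{-2^j}$, so that
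$\theta_0=1/2$ and $\theta_{j+1}=\theta_j^2/4$. By
Proposition~\ref{p:prefix}, it suffices to define the rule on complete votes
and to check (\ref{e:prefix}).

\textbf{The rule.} The {\em default} $a$ is the first choice of a uniformly
random voter. Let $V(y)$ be the set of voters who rank $y$ strictly above
$a$. Fix $0\leq j<L$. For a set $F\subseteq V(y)$ of at least $\theta_jn$
voters, count the candidates that at least $\theta_{j+1}n$ voters of $F$ rank
at or above $y$. This count includes $y$ itself. Let $c_j(y)$ be the least
count over all such $F$, or $\infty$ if there is no such $F$. We elect each
$y\neq a$ with probability
\[
q_y=\frac{1}{2LH}\sum_{j=0}^{L-1}\frac{\theta_{j+1}}{c_j(y)},
\]
and we elect $a$ with the remaining probability.

\textbf{The $q_y$ sum to at most $1/2$.} Fix $j$. Let $Y$ be a set of
$h\geq1$ candidates that all have $c_j(y)\leq c<\infty$, and let $F_y$ attain
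the minimum for each. Consider the triples $(v,y,z)$ in which $y,z\in Y$,
$v\in F_y\cap F_z$, and $v$ ranks $z$ at or above $y$. If voter $v$ lies in
$g_v$ of the sets $F_y$, then $\sum_vg_v\geq h\theta_jn$. The number of
triples is therefore
\[
\sum_v\frac{g_v(g_v+1)}2\ \geq\ \frac{(h\theta_jn)^2}{2n}
\ =\ 2h^2\theta_{j+1}n.
\]
On the other hand, for each $y$, at most $c$ candidates $z$ give
$\theta_{j+1}n$ or more triples, and each gives at most $n$. There are thus
at most $h(cn+h\theta_{j+1}n)$ triples. Hence $c\geq h\theta_{j+1}$. The
$h$th smallest value of $c_j$ is therefore at least $h\theta_{j+1}$, and so
$\sum_y\theta_{j+1}/c_j(y)\leq H$. Summing over $j$ gives
$\sum_yq_y\leq1/2$.

\textbf{Immunity.} Profiles that agree down to some candidate have the same
first choices, and so the same distribution of defaults. For a fixed default
$a$, the value $q_y$ depends on each vote only down to the higher of $y$ and
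$a$. If two profiles agree down to $y\neq a$, they thus give the same $q_y$.
If they agree down to $a$, they give the same $q_y$ for all $y$, and hence
the same remainder to $a$. This proves (\ref{e:prefix}).

\textbf{The guarantee.} Fix a rival $x$ and a default $a$. If $|V(x)|<n/2$,
then $s(a,x)>n/2$. Since $a$ wins with probability at least $1/2$, the
support is then at least $1/4$.

Otherwise, for $0\leq j\leq L$, let $N_j$ be the set of candidates that at
least $\theta_jn$ voters of $V(x)$ rank at or above $x$. These sets grow with
$j$, and $x\in N_0$. Hence $|N_{j+1}|\leq m^{1/L}|N_j|$ for some $j<L$. Take
$y\in N_j$, and let $F$ consist of the voters of $V(x)$ who rank $y$ at or
above $x$. Then $F\subseteq V(y)$ and $|F|\geq\theta_jn$. Every candidate
counted for $y$ and $F$ lies in $N_{j+1}$, so $c_j(y)\leq|N_{j+1}|$. We also
have $s(y,x)\geq\theta_jn$. The support against $x$ is therefore at least
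\[
|N_j|\cdot\theta_j\cdot\frac{\theta_{j+1}}{2LH\,|N_{j+1}|}
\ \geq\ \frac{\theta_L^2}{2LH}\,m^{-1/L}.
\]
This is below $1/4$, so it is a lower bound for every default. Since
$2^L\leq2\sqrt{\log_2m}$, we have $\theta_L\geq2^{-O(\sqrt{\log m})}$. The
bound is thus $m^{-O(1/\log\log m)}$.
\myqed

\section{CONCLUSIONS}

STV assures voters that their later preferences have no effect on their
earlier ones. We have found the worst case price of this assurance for rules
that may use lotteries. With an unbounded number of candidates, no rule that
gives it improves on random dictatorship, either in metric distortion or in
the support it guarantees against a rival. For committees, no such rule
withstands a rival better than electing the favourites of $k$ voters. These
limits come from the assurance itself, so no change to the elimination
order, the tie-breaking or the treatment of exhausted votes can remove them.
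This cost should be weighed against resistance to partial voting when
choosing a rule.

Our elections use many candidates, and say little about a typical contest
between a handful. Several questions remain. How quickly does the best
distortion of an immune rule approach 3 as $m$ grows, when $n$ is unbounded?
The gap is at most $2\varepsilon_m$, and it is at least $2/m$ by a rule of
Kempe that uses only first choices \cite{kempe}. Proposition~\ref{p:upper}
concerns the guarantee alone and does not narrow this range. Can
later-no-help by itself be combined with distortion below 3? Finally, what
does immunity cost when voters and candidates lie in a Euclidean space of
low dimension?

\end{document}
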